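# The Optimal Scale of Essential Quasimonotonicity in Vector Quasi-Equilibrium Problems for the Sum of Two Multivalued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Kassay, Miholca and Vinh proved an existence theorem for vector quasi-equilibrium problems given by a sum of two multivalued bifunctions, one of which is essentially quasimonotone. We determine how far this hypothesis can be localized in a separable Banach space with its weak topology. With each weakly compact convex set $D$ we associate a measure of noncompactness $\kappa(D)$, defined by continuous paths. The theorem remains true if essential quasimonotonicity is required only on sets of diameter at most $\delta$, for some $\delta>\kappa(D)$. It fails for every $0<\delta<\kappa(D)$, unless the interior of the ordering cone is a half-space, in which case every $\delta>0$ suffices. The threshold equals $1$ for the Hilbert ball and Franchetti's constant for the unit ball of $L^p[0,1]$, $1<p<\infty$. It vanishes exactly when $D$ is norm compact.

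**Keywords** Vector quasi-equilibrium problem · Generalized $C$-essentially quasimonotone · Browder–Fan mapping · Measure of noncompactness · Continuation theorem

**Mathematics Subject Classification** 49J40 · 47H04 · 47H08 · 47H10

## 1 Introduction

Fan's minimax inequality [1] solves an equilibrium problem under upper semicontinuity in the first variable. In a weak topology this is a restrictive assumption, and monotonicity is its usual substitute. Blum and Oettli [2] combined the two by considering a sum of two bifunctions, one monotone and the other upper semicontinuous. Their theorem was extended to vector bifunctions by Tan and Tinh [3], and to multivalued ones by Fu [4].

Kassay and Miholca [5] replaced monotonicity by *essential quasimonotonicity*, a vector form of the diagonal concavity of Zhou and Chen [6]. Kassay, Miholca and Vinh [7] then obtained a common extension of these results to quasi-equilibrium problems for multivalued bifunctions $G$ and $H$. Later, László [8] studied single-valued sums under weaker semicontinuity assumptions.

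The monotonicity hypothesis of [7] concerns all finite subsets of the feasible set, however large their diameter. Ordinary monotonicity of an operator on a convex set can be tested on small sets; see [9,10] for local-to-global results and their limitations. For vector bifunctions the matter is less clear. Essential quasimonotonicity only asks that each finite configuration satisfy an inequality in *some* criterion, and the criterion may change from place to place. This leads to the following question: *On sets of what size must essential quasimonotonicity be assumed for the theorem of* [7] *to hold?*

We answer it for every weakly compact convex subset $D$ of a separable Banach space and every proper convex ordering cone with nonempty interior. The answer is a number $\kappa(D)$ which measures how far a continuous path in $D$ can stay from its weak limits.

1. Sets of diameter at most $\delta$ suffice for any $\delta>\kappa(D)$. All other hypotheses of [7] remain unchanged (Theorem 3.1).
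2. If the interior of the cone is not a half-space, no $\delta<\kappa(D)$ suffices. The counterexample has a constant constraint and single-valued bifunctions that are affine in the second variable (Theorem 4.1).
3. If the interior of the cone is a half-space, as in the scalar case, every $\delta>0$ suffices (Proposition 3.1).

Thus the obstruction to a local theorem is due to the presence of several criteria. We have not found a local version of the theorems of [5,7], or the quantity $\kappa(D)$, in the literature.

The existence proof follows the scheme of [2,7], but replaces the maximal element theorem by an intersection lemma for sets of small diameter. That lemma rests on Browder's continuation theorem [11]. The counterexample uses Klee's idea [12] of removing fixed points by pushing them along a ray.

Section 2 contains the definitions and computes $\kappa$ for some standard sets. Section 3 proves the existence results, and Sect. 4 shows that they are sharp.

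## 2 Preliminaries

Throughout, $X$ is a real separable Banach space and $D\subset X$ is nonempty, weakly compact and convex. The space $Y$ is a real Hausdorff topological vector space, and $C\subset Y$ is a convex cone with $0\in C$, $C\ne Y$ and $\operatorname{int}C\neq\emptyset$. Diameters refer to the norm, and $\rightharpoonup$ denotes weak convergence. Open subsets of $D$ are understood in the relative sense. We write $t_+=\max\{t,0\}$.

Choose functionals $\ell_i$ in the unit ball of $X^*$ that separate points, and put
$$\langle x,y\rangle=\theta\sum_{i\ge1}2^{-i}\ell_i(x)\ell_i(y),\qquad |x|_0=\langle x,x\rangle^{1/2}.$$
We take $\theta>0$ so small that
$$|x|_0\le\|x\|\quad(x\in X),\qquad |x-y|_0\le1\quad(x,y\in D).$$
This inner product is jointly weakly continuous on bounded sets, and $|\cdot|_0$ metrizes the weak topology of $D$.

We use the terminology of [7], **with $X$ carrying its weak topology**.

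**Definition 2.1** Let $F$ be a multivalued mapping with nonempty values in $Y$.

(1) $F$ is an *upper $C$-mapping* iff $tF(x)+(1-t)F(y)\subset F(tx+(1-t)y)+C$ for all $x,y$ in its convex domain and all $t\in[0,1]$.

(2) $F$ is *$C$-lower semicontinuous* at $x_0$ iff, for each open set $W$ meeting $F(x_0)$, the set $F(x)$ meets $W+C$ for all $x$ near $x_0$. The same definition is used with $-C$ in place of $C$.

A *Browder–Fan mapping* $A$ has nonempty convex values and open lower sections $A^{-1}(y)$. Its fixed point set is denoted by $\mathcal F(A)$. For convex sets $M\subset N$, the set $\operatorname{core}_NM$ consists of those $a\in M$ for which $M\cap\,]a,y]\ne\emptyset$ whenever $y\in N\setminus M$.

**Definition 2.2** Let $\delta>0$. A bifunction $G$ is *generalized $C$-essentially quasimonotone on $D$ at scale $\delta$* iff
$$\sum_{i=1}^n\lambda_iG\Big(x_i,\sum_{j=1}^n\lambda_jx_j\Big)\cap\operatorname{int}C=\emptyset\tag{1}$$
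for all $n\geq 1$, all $x_1,\dots,x_n\in D$ with $\operatorname{diam}\{x_1,\dots,x_n\}\le\delta$, and all $\lambda_i\ge0$ with $\sum_i\lambda_i=1$.

Without the restriction on the diameter, this is the generalized $C$-essential quasimonotonicity of [7, Definition 2.6]. In our setting, the main result of [7] reads as follows.

**Theorem 2.1** ([7], Theorem 3.1) *Let $K\supset D$ be closed and convex, and let $G,H:K\times K\rightrightarrows Y$ have nonempty values. Let $A:D\rightrightarrows K$ be a Browder–Fan mapping such that $\mathcal F(A)$ is weakly closed and $B(x):=A(x)\cap D\ne\emptyset$ for all $x\in D$. Assume that*

(1) *$G(x,x)\subset C$, $G(x,x)\cap(-C)\neq\emptyset$ and $0\in H(x,x)\subset C$ for all $x\in K$;*

(2) *$G$ is generalized $C$-essentially quasimonotone on $K$;*

(3) *for all $x,y\in K$, the mapping $t\mapsto G(x+t(y-x),y)$, $t\in[0,1]$, is $-C$-lower semicontinuous at $0$;*

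(4) *each $G(x,\cdot)$ is a $C$-lower semicontinuous upper $C$-mapping;*

(5) *each $H(\cdot,y)$ is $-C$-lower semicontinuous, and each $H(x,\cdot)$ is an upper $C$-mapping;*

(6) *if $x\in B(x)\setminus\operatorname{core}_{A(x)}B(x)$, then $G(x,a)+H(x,a)$ meets $-C$ for some $a\in\operatorname{core}_{A(x)}B(x)$.*

*Then the following problem has a solution:*

**(VQEP)** *find $\bar x\in B(\bar x)$ such that $G(\bar x,y)+H(\bar x,y)\subset Y\setminus(-\operatorname{int}C)$ for all $y\in A(\bar x)$.*

We now introduce the threshold.

**Definition 2.3** A *path* in $D$ is a norm continuous mapping $\gamma:[0,\infty[\,\to D$. Its *cluster set* $Z(\gamma)$ consists of the weak limits of sequences $\gamma(s_n)$ with $s_n\to\infty$. We put
$$\operatorname{gap}(\gamma)=\inf\Big\{\liminf_n\|\gamma(s_n)-w\|:\ s_n\to\infty,\ \gamma(s_n)\rightharpoonup w\Big\},\qquad \kappa(D)=\sup_\gamma\operatorname{gap}(\gamma).$$

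The set $Z(\gamma)$ is nonempty and weakly compact. We shall compare $\kappa$ with its sequential counterpart
$$\rho(D)=\sup\Big\{\limsup_n\|x_n-x\|:\ x_n\in D,\ x_n\rightharpoonup x\Big\}.$$

**Lemma 2.1** (Browder [11]; see also [13]) *Let $P$ be a nonempty compact convex subset of a finite-dimensional space, and let $f:[0,N]\times P\to P$ be continuous. Then $\{(s,z):f(s,z)=z\}$ contains a connected set meeting both $\{0\}\times P$ and $\{N\}\times P$.*

**Lemma 2.2** *Let $u_n\rightharpoonup0$ and $v_n\rightharpoonup0$, with $\|u_n\|,\|v_n\|\ge c>0$. After passing to a common subsequence, every point of the segment $[u_n,v_{n+1}]$ has norm at least $c/2-1/n$.*

*Proof* Choose norm-one functionals with $\varphi_n(u_n)=\|u_n\|$ and $\psi_n(v_n)=\|v_n\|$. Since $X$ is separable, we may assume that $\psi_n\to\psi$ weakly$^*$. Choosing the indices inductively, we can arrange that
$$|\psi(u_n)|<\tfrac1{2n},\qquad |(\psi_{n+1}-\psi)(u_n)|<\tfrac1{2n},\qquad|\varphi_n(v_{n+1})|<\tfrac1n.$$
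Applying $\varphi_n$ and $\psi_{n+1}$ gives $\|(1-t)u_n+tv_{n+1}\|\ge c\max\{1-t,t\}-1/n$. □

**Proposition 2.1** *We have $\rho(D)/2\le\kappa(D)\le\rho(D)$. In particular, $\kappa(D)=0$ iff $D$ is norm compact.*

*Proof* The upper bound is immediate. If $0<c<\rho(D)$, there are $x_n\rightharpoonup x$ in $D$ with $\|x_n-x\|\ge c$. Apply Lemma 2.2 with $u_n=v_n=x_n-x$. The polygonal path through the resulting subsequence converges weakly to $x$ and has gap at least $c/2$. Finally, $\rho(D)=0$ iff every weakly convergent sequence in $D$ converges in norm. □

Both bounds are attained.

*Example 2.1* Let $1<p<\infty$.

(1) *For the unit ball of $\ell^p$, $\kappa=\rho=1$.* Let $\pi_k$ be the projection onto the first $k$ coordinates. If $x_n\rightharpoonup x$ in the ball, then
$$x_n-x=(I-\pi_k)x_n+\pi_k(x_n-x)+(\pi_k-I)x.\tag{2}$$
Letting $n\to\infty$ and then $k\to\infty$ gives $\rho\le1$. Conversely, join consecutive unit vectors by arcs of the unit sphere in their linear span. This gives a weakly null path with gap $1$.

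(2) *For the unit ball of $L^p[0,1]$, $\kappa=\rho=C_p$*, where
$$C_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{1/(p-1)}+(1-t)^{1/(p-1)}\big)^{1-1/p}.$$
By Franchetti [14], $C_p$ is the norm of $f\mapsto f-\int_0^1f$. By [15, Theorem 2.1], $\|I-\pi\|\le C_p$ for every conditional expectation $\pi$. Using the dyadic conditional expectations in (2), we get $\rho\le C_p$.

Conversely, take a continuous $1$-periodic $f$ with $\|f\|_p<1$ and $\|f-\int_0^1 f\|_p$ close to $C_p$. For large $s_0$, the functions $\gamma(s)=f((s+s_0)\,\cdot\,)$ form a path in the ball. It converges weakly to $\int_0^1 f$ and has gap $\|f-\int_0^1 f\|_p$.

(3) *For $D=\{x\in c_0:x_k\ge0,\ \sum_kx_k\le1\}$, $\rho=1$ and $\kappa=1/2$.* The unit vectors and $\operatorname{diam}D=1$ give $\rho=1$, hence $\kappa\ge1/2$.

Let $\gamma$ be a path. There are $N\geq 0$ and $s_n\to\infty$ such that all coordinates of $\gamma(s_n)$ beyond the $N$th are at most $1/2$. Indeed, if this fails for $N=0$, the path eventually stays in the union of the disjoint open sets $\{x_k>1/2\}$. It then stays in one of them, and we take $N=k$. Along a subsequence with weak limit $w$, we obtain $\limsup\|\gamma(s_n)-w\|\le1/2$.

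## 3 Existence of Solutions Above the Critical Scale

The following lemma takes the place of the maximal element theorem [16, Theorem 5.1] used in [7]. Without the bound on $\operatorname{diam}E$, it is a standard form of the Browder–Fan theorem.

**Lemma 3.1** *Let $\delta>\kappa(D)$. Suppose that to each $x\in D$ are assigned a point $y(x)\in D$ and a weakly open set $V(x)\subset D$ containing $x$. Then there is a nonempty finite set $E\subset D$ such that*
$$\operatorname{diam}E\le\delta\qquad\text{and}\qquad \operatorname{conv}y(E)\cap\bigcap_{x\in E}V(x)\ne\emptyset.$$

*Proof* Suppose that no such set exists. Fix $\varepsilon>0$ with $\kappa(D)<\delta-3\varepsilon$.

*Step 1: A countable cover.* Since $D$ is norm separable, there are $x_1,x_2,\ldots\in D$ such that the norm open sets $\{z\in V(x_j):\|z-x_j\|<\varepsilon\}$ cover $D$. Put $y_j=y(x_j)$ and
$$U_j=\{z\in V(x_j):\ \|z-x_i\|>\|x_j-x_i\|-\varepsilon\ \text{ for all }i<j\},$$
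$$N_j=\{z\in U_j:\ \|z-x_j\|<\delta-\varepsilon\}.$$
The set $U_j$ is weakly open, by weak lower semicontinuity of the norm, and it contains the $j$th member of the cover. The set $N_j$ is norm open.

If $z\in N_i\cap N_j$ and $i<j$, then $\|x_j-x_i\|<\|z-x_i\|+\varepsilon<\delta$. Our supposition therefore implies
$$z\notin\operatorname{conv}\{y_j:z\in N_j\}\quad\text{for all }z\in D.\tag{3}$$
In particular, $y_j\notin N_j$. Let $\beta_j(z)$ be the norm distance from $z$ to $D\setminus N_j$. This function is norm continuous and is positive exactly on $N_j$. The sets
$$Q_n=\{z\in D:\ \beta_j(z)<1/n\text{ for }j=1,\dots,n\}$$
are norm open and decreasing. Their components for the norm topology are open and polygonally connected, because $D$ is convex.

*Step 2: A homotopy.* Put $P_n=\operatorname{conv}\{y_1,\dots,y_n\}$. For $s\ge0$, let
$$\omega_j(s)=\min\{1,(s-j+1)_+\},\qquad\Phi(s,z)=\sum_j\omega_j(s)\beta_j(z)(z-y_j).$$
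For $n\geq1$, relation (3) shows that $\Phi$ has no zero on the compact set $[n,n+1]\times(P_{n+1}\setminus Q_n)$. Hence $\|\Phi\|\ge m_n$ there, for some $m_n>0$. Choose a continuous $\alpha:[0,\infty[\,\to\,]0,\infty[$ with $\alpha(s)\operatorname{diam}D<m_n$ on $[n,n+1]$ for every $n\ge1$. Define
$$f(s,z)=\frac{\alpha(s)y_1+\sum_j\omega_j(s)\beta_j(z)y_j}{\alpha(s)+\sum_j\omega_j(s)\beta_j(z)}.$$

If $f(s,z)=z$ and $s\in[n,n+1]$, then $z\in P_{n+1}$ and $\Phi(s,z)=\alpha(s)(y_1-z)$, so that $z\in Q_n$. Thus
$$f(s,z)=z,\ \ s\ge n\quad\Longrightarrow\quad z\in Q_n.\tag{4}$$
The fixed points of $f(n,\cdot)$ form a norm compact subset of $Q_n$, which meets only finitely many components of $Q_n$. Let $Q_n'$ be the union of these components.

*Step 3: A path.* Fix an integer $N\geq1$. Apply Lemma 2.1 to $f$ on $[0,N]\times P_N$, and let $L$ be the connected set obtained. For $1\le n\le N$, relation (4) gives
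$$\{(s,z)\in L:\ s\ge n,\ z\notin Q_n'\}=\{(s,z)\in L:\ s>n,\ z\in Q_n\setminus Q_n'\}.$$
The left-hand side is closed in $L$, and the right-hand side is open in $L$. This set omits the points with $s=0$, so it is empty. Taking $(N,z_N)\in L$, we obtain $z_N\in Q_1'\cap\dots\cap Q_N'$.

Each $Q_n'$ has finitely many components. A diagonal argument therefore gives a subsequence $(z_{N_k})$ such that, for every $n$, all $z_{N_k}$ with $k\ge n$ lie in one component of $Q_n$. Join $z_{N_k}$ to $z_{N_{k+1}}$ inside $Q_k$ and concatenate. This produces a path $\gamma$ with
$$\lim_{s\to\infty}\beta_j(\gamma(s))=0\quad\text{for every }j.\tag{5}$$

*Step 4: The contradiction.* Since $\operatorname{gap}(\gamma)<\delta-3\varepsilon$, there are $s_k\to\infty$ and $w\in D$ with $\gamma(s_k)\rightharpoonup w$ and $\|\gamma(s_k)-w\|<\delta-3\varepsilon$. Choose $j$ with $w\in U_j$ and $\|w-x_j\|<\varepsilon$. There are $r\in\,]0,\varepsilon[$ and finitely many functionals $\varphi_i$ of norm at most one such that
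$$\{z\in D:\ |\varphi_i(z-w)|<2r\text{ for all }i\}\subset U_j.$$
For large $k$, we have $|\varphi_i(\gamma(s_k)-w)|<r$ for all $i$, and $\|\gamma(s_k)-x_j\|<\delta-2\varepsilon$. Every point of $D$ within distance $r$ of $\gamma(s_k)$ then belongs to $N_j$. Hence $\beta_j(\gamma(s_k))\ge r$, contrary to (5). □

We can now prove the first main result.

**Theorem 3.1** *Let all assumptions of Theorem 2.1 hold, except possibly (2). If $G$ is generalized $C$-essentially quasimonotone on $D$ at some scale $\delta>\kappa(D)$, then (VQEP) has a solution.*

*Proof* We first show that some $\bar x\in\mathcal F(A)$ satisfies
$$\big(G(\bar x,y)+H(\bar x,y)\big)\cap(-\operatorname{int}C)=\emptyset\quad\text{for all }y\in B(\bar x).\tag{6}$$
Suppose not, and fix $\varepsilon>0$ with $\delta-2\varepsilon>\kappa(D)$.

Let $x\in\mathcal F(A)$. There are $y\in B(x)$, $a\in G(x,y)$ and $b\in H(x,y)$ with $a+b\in-\operatorname{int}C$. Put $x_t=x+t(y-x)$. Choose an open neighborhood $W$ of $a$ such that $W+(1-t)b\subset-\operatorname{int}C$ for all small $t\ge0$. By assumption (3), we can fix $t\in\,]0,1[$ and $a_t\in G(x_t,y)$ with
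$$\|x_t-x\|\le\varepsilon,\qquad a_t+(1-t)b\in-\operatorname{int}C.$$
Take any $p\in G(x_t,x)$. Assumptions (1) and (4) give
$$ta_t+(1-t)p\in C.\tag{7}$$
By assumptions (1) and (5), there is $q\in H(x,x_t)$ with $tb-q\in C$. Therefore
$$(1-t)(p-q)=[ta_t+(1-t)p]+(1-t)(tb-q)-t[a_t+(1-t)b]\in\operatorname{int}C.$$

Set $y(x)=x_t\in B(x)$. By the semicontinuity in assumptions (4) and (5), and since $A^{-1}(y(x))$ is open, $x$ has a weakly open neighborhood $V(x)\subset D$ such that
$$y(x)\in B(z),\qquad\big(G(y(x),z)-H(z,y(x))\big)\cap\operatorname{int}C\ne\emptyset\qquad\text{for }z\in V(x).\tag{8}$$
For $x\in D\setminus\mathcal F(A)$, choose any $y(x)\in B(x)$ and set $V(x)=A^{-1}(y(x))\setminus\mathcal F(A)$.

Apply Lemma 3.1 with $\delta-2\varepsilon$. We obtain points $x_1,\dots,x_n$, at mutual distances at most $\delta-2\varepsilon$, and a convex combination
$$z=\sum_i\lambda_iy_i\in\bigcap_iV(x_i),\qquad y_i=y(x_i).$$
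All $y_i$ belong to the convex set $B(z)$, so $z\in\mathcal F(A)$. By the choice of the sets $V(x)$, every $x_i$ then lies in $\mathcal F(A)$. Consequently $\operatorname{diam}\{y_1,\dots,y_n\}\le\delta$.

By (8), there are $p_i\in G(y_i,z)$ and $q_i\in H(z,y_i)$ with $p_i-q_i\in\operatorname{int}C$. Since $\sum_i\lambda_iq_i\in H(z,z)+C\subset C$, we get $\sum_i\lambda_ip_i\in\operatorname{int}C$. This contradicts Definition 2.2 and proves (6).

It remains to pass from $B(\bar x)$ to $A(\bar x)$, as in [2,4,7]. The mapping $\Psi=G(\bar x,\cdot)+H(\bar x,\cdot)$ is an upper $C$-mapping. There are $x_0\in\operatorname{core}_{A(\bar x)}B(\bar x)$ and $u\in\Psi(x_0)\cap(-C)$. This follows from assumption (1) if $\bar x$ belongs to the core, and from assumption (6) otherwise.

Let $y\in A(\bar x)\setminus B(\bar x)$, and choose $t\in\,]0,1]$ with $y'=(1-t)x_0+ty\in B(\bar x)$. If $v\in\Psi(y)\cap(-\operatorname{int}C)$, then $(1-t)u+tv$ belongs to both $-\operatorname{int}C$ and $\Psi(y')+C$. Thus $\Psi(y')$ meets $-\operatorname{int}C$, contrary to (6). □

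The next example shows that the hypothesis has really been weakened.

*Example 3.1* Let $K=D$ be the unit ball of $\ell^2$, with its usual inner product $(\cdot\,|\,\cdot)$, and let $C=\mathbb R^2_+$. Fix $\delta\in\,]1,2[$ and a unit vector $e$. Let $\chi:D\to\mathbb R$ be norm continuous, with $\chi(e)=1$ and $\chi(x)=0$ for $\|x-e\|\ge1-\delta/2$. Define $G=(G_1,G_2)$ by
$$G_1(x,y)=(x-3\chi(x)e\,|\,y-x),\qquad G_2(x,y)=(x+3\chi(-x)e\,|\,y-x).$$
On a set of diameter at most $\delta$, one of the functions $\chi(x)$, $\chi(-x)$ vanishes identically. The corresponding component of the sum in (1) is nonpositive. Since $\kappa(D)=1$, Theorem 3.1 applies for all admissible $H$ and $A$. However, $G(e,0)+G(-e,0)=(1,1)$, so assumption (2) of Theorem 2.1 fails.

When the order is determined by one criterion, the size of the scale is irrelevant.

**Proposition 3.1** *Suppose that $\operatorname{int}C=\{v\in Y:\xi(v)>0\}$ for a continuous linear functional $\xi$. Then Theorem 3.1 holds for every $\delta>0$.*

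*Proof* Choose $\tau=1/(2N+1)$, with $N\ge1$ an integer, so that $2\tau\operatorname{diam}D\le\delta$. Put
$$\widetilde G(x,y)=\tau^{-1}G(x,x+\tau(y-x)),\qquad x,y\in D.$$
We claim that $\widetilde G$ satisfies (1) with no restriction on the diameter.

Let $x,z\in D$, and put $u_k=z+k\tau(x-z)$. For odd $k$ with $3\le k\le 2N+1$, take any
$$p\in G(u_k,u_{k-1}),\qquad q\in G(u_{k-2},u_{k-1}),\qquad p'\in G(u_{k-2},u_{k-3}).$$
Condition (1) for the pair $u_k,u_{k-2}$ gives $\xi(p)+\xi(q)\le0$. Assumptions (1) and (4) of Theorem 2.1 give $\xi(q)+\xi(p')\ge0$. Thus $\xi(p)\le\xi(p')$. By iteration,
$$\xi(p)\le\xi(p')\quad\text{for all }p\in\tau\widetilde G(x,z),\ \ p'\in G(z+\tau(x-z),z).$$
If $z=\sum_i\lambda_ix_i$, the points $z+\tau(x_i-z)$ have barycenter $z$ and mutual distances at most $\delta$. Applying (1) to them proves the claim.

Now repeat the proof of (6), taking $p\in\widetilde G(x_t,x)$ and using $\widetilde G$ in (8). Relation (7) still holds, because $x_t$ is the convex combination of $y$ and $x_t+\tau(x-x_t)$ with weights proportional to $\tau t$ and $1-t$. Also, $\widetilde G$ is $C$-lower semicontinuous in its second argument. No diameter bound is needed, so Lemma 3.1 may be applied with any number greater than $\kappa(D)$. The passage to $A(\bar x)$ is unchanged. □

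## 4 Nonexistence of Solutions Below the Critical Scale

We need three lemmas. The first reduces the construction to two criteria, by means of the usual nonlinear scalarization function [17].

**Lemma 4.1** *If $\operatorname{int}C$ is not an open half-space, there are $e_1,e_2\in Y$ such that, for real $\alpha_1,\alpha_2$,*
$$\alpha_1e_1+\alpha_2e_2\in\operatorname{int}C\iff\alpha_1>0\text{ and }\alpha_2>0.$$

*Proof* Fix $e\in\operatorname{int}C$ and put $p(v)=\inf\{t:v+te\in C\}$. This function is finite and sublinear, $p(v+te)=p(v)-t$, and $\operatorname{int}C=\{p<0\}$. By assumption $p$ is not linear, so $c:=p(v)+p(-v)>0$ for some $v$. Put $e_1=v+p(v)e$ and $e_2=-v+p(-v)e$. Then $p(e_1)=p(e_2)=0$ and $e_1+e_2=ce$. Hence $p(\alpha_1e_1+\alpha_2e_2)=-c\min\{\alpha_1,\alpha_2\}$. □

The next two lemmas allow us to move a path off its own cluster set.

**Lemma 4.2** *Let $Z\subset D$ be weakly closed and let $c>0$. Suppose that each $w\in Z$ is the weak limit of a sequence $x_n\in D$ with $\|x_n-w\|\ge c$. Then $Z$ is weakly nowhere dense in $D$, and $V\setminus Z$ is polygonally connected for every nonempty convex weakly open $V\subset D$.*

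*Proof* Every nonempty $S\subset D$ has nonempty relatively weakly open subsets of arbitrarily small diameter. This well-known fact (cf. [18]) follows by covering the weak closure of $S$ with countably many small closed balls and applying Baire's theorem. A weakly open subset of $D$ meeting $Z$ has diameter at least $c$. Hence $Z$ is nowhere dense.

The polygonal components of $V\setminus Z$ are weakly open. If there is more than one, write $V\setminus Z=U\cup U'$ with $U,U'$ disjoint, nonempty and weakly open. The weak closures $\overline U$ and $\overline{U'}$ cover the connected set $V$. Therefore
$$S=V\cap\overline U\cap\overline{U'}$$
is a nonempty subset of $Z$.

Choose a convex weakly open $W\subset V$ such that $W\cap S$ is nonempty and has diameter less than $c/8$. Then $W\setminus S$ is the disjoint union of the nonempty weakly open sets $\Omega=W\setminus\overline{U'}$ and $\Omega'=W\setminus\overline U$. Every segment from $\Omega$ to $\Omega'$ meets $W\cap S$.

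Take $u\in\Omega$ and follow a segment from $u$ towards a point of $W\cap S$. Let $w$ be its first point in $S$, so that $[u,w[\,\subset\Omega$. Choose $t\in[3/4,1[$ such that $p=(1-t)u+tw$ satisfies $\|p-w\|<c/8$. Let $x_n\rightharpoonup w$ be as in the hypothesis, and put $p_n=(1-t)u+tx_n$. Then $p_n\rightharpoonup p$, $\|p_n-p\|\ge3c/4$, and $p_n\in\Omega$ for large $n$. Construct $w',p',p_n'$ in the same way from $\Omega'$.

Apply Lemma 2.2 to $p_n-p$ and $p_n'-p'$. For large $n$, some point $q=(1-\lambda)p_n+\lambda p_{n+1}'$, with $\lambda\in[0,1]$, belongs to $W\cap S$. It is within distance $c/4$ of both $p$ and $p'$. Thus
$$\frac{3c}8-\frac1n\le\|q-(1-\lambda)p-\lambda p'\|\le\frac c4,$$
which is impossible for large $n$. □

**Lemma 4.3** *If $0<c<\kappa(D)$, there is a path $\gamma$ in $D$ that does not meet $Z(\gamma)$ and satisfies $\operatorname{gap}(\gamma)>c$.*

*Proof* Take a path $\gamma_0$ with gap greater than $c$. Lemma 4.2 applies to $Z=Z(\gamma_0)$. Let $(q_i)$ be norm dense in $D$. For each $s\geq0$, choose a convex weakly open neighborhood $V_s\subset D$ of $\gamma_0(s)$ whose points $x$ satisfy
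$$|x-\gamma_0(s)|_0<\frac1{1+s},\qquad\|x-q_i\|>\|\gamma_0(s)-q_i\|-\frac1{1+s}\quad(i\le s).\tag{9}$$
By compactness of the intervals $[n,n+1]$, there are $0=t_0<t_1<\cdots\to\infty$ and $s_k\to\infty$ with $\gamma_0([t_k,t_{k+1}])\subset V_{s_k}$.

Using Lemma 4.2, choose $a_0\in V_{s_0}\setminus Z$ and $a_{k+1}\in(V_{s_k}\cap V_{s_{k+1}})\setminus Z$. Join $a_k$ to $a_{k+1}$ by a polygonal line in $V_{s_k}\setminus Z$, parametrized on $[k,k+1]$. This defines a path $\gamma$ that misses $Z$.

Suppose that $r_n\to\infty$ and $\gamma(r_n)\rightharpoonup w$, and put $k_n=\lfloor r_n\rfloor$. By (9), $\gamma_0(s_{k_n})\rightharpoonup w$, so $w\in Z$. Moreover,
$$\liminf_n\|\gamma(r_n)-q\|\ge\liminf_n\|\gamma_0(s_{k_n})-q\|$$
for every $q=q_i$, and hence, by density, for $q=w$. Therefore $Z(\gamma)\subset Z$ and $\operatorname{gap}(\gamma)\ge\operatorname{gap}(\gamma_0)$. □

We come to the second main result. The idea is to start from a weakly continuous problem with two criteria whose solutions lie near a path or in its cluster set. We remove the first group of solutions by perturbing one criterion, and the second group by perturbing the other. No configuration of diameter at most $\delta$ detects both perturbations.

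**Theorem 4.1** *Suppose that $\operatorname{int}C$ is not an open half-space, and let $0<\delta<\kappa(D)$. There are single-valued $G,H:D\times D\to Y$ with the following properties:*

(1) *$G$ and $H$ vanish on the diagonal, and are affine and weakly continuous in the second argument;*

(2) *$G$ is norm continuous in the first argument, and $H$ is jointly weakly continuous;*

(3) *$G$ is generalized $C$-essentially quasimonotone on $D$ at scale $\delta$;*

(4) *for every $x\in D$ there is $y\in D$ with $G(x,y)+H(x,y)\in-\operatorname{int}C$.*

*Thus, for $K=D$ and $A(x)\equiv D$, all assumptions of Theorem 2.1 other than (2) hold, and (VQEP) has no solution.*

*Proof* Choose $\varepsilon>0$ with $\delta+2\varepsilon<\kappa(D)$. By Lemma 4.3, there is a path $\gamma$ with $\operatorname{gap}(\gamma)>\delta+2\varepsilon$ that misses $Z=Z(\gamma)$. Put
$$a=\gamma(0),\qquad d(x)=\min_{w\in Z}|x-w|_0.$$
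Then $d(\gamma(s))>0$ for all $s$, and $d(\gamma(s))\to0$ as $s\to\infty$.

*Step 1: Two separated cutoff functions.* For each $w\in Z$ there is $t(w)>0$ such that, for all $s\ge0$,
$$|\gamma(s)-w|_0<t(w)\quad\Longrightarrow\quad\|\gamma(s)-w\|>\delta+2\varepsilon.\tag{10}$$
Otherwise some sequence $\gamma(s_n)$ would converge weakly to $w$ and stay within distance $\delta+2\varepsilon$ of it. Since $w$ is not on the path, we would have $s_n\to\infty$, contradicting the bound on the gap.

For $x\in D$, define
$$\eta_1(x)=\sup_{w\in Z}\Big(\min\big\{\varepsilon-\|x-w\|,\ \tfrac12t(w)-|x-w|_0\big\}\Big)_+,$$
$$\eta_2(x)=\sup_{s\ge0}\Big(\min\big\{\varepsilon-\|x-\gamma(s)\|,\ \tfrac12d(\gamma(s))-|x-\gamma(s)|_0\big\}\Big)_+.$$
Both functions are $1$-Lipschitz for the norm. We claim that, for $x,x',z\in D$,
$$|z-x|_0<\eta_1(x),\quad|z-x'|_0<\eta_2(x')\quad\Longrightarrow\quad\|x-x'\|>\delta.\tag{11}$$
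Indeed, the two hypotheses provide $w\in Z$ and $s\geq0$ with
$$\|x-w\|<\varepsilon,\quad |z-w|_0<\tfrac12t(w),\qquad \|x'-\gamma(s)\|<\varepsilon,\quad|z-\gamma(s)|_0<\tfrac12d(\gamma(s)).$$
Since $d(\gamma(s))\le|\gamma(s)-w|_0$, the triangle inequality gives $|\gamma(s)-w|_0<t(w)$. Now (10) yields (11).

Taking $x=x'=z$ in (11), we see that the norm open sets $O_j=\{\eta_j>0\}$, $j=1,2$, are disjoint. Also, $Z\subset O_1$ and $a\in O_2$.

*Step 2: A weakly continuous problem.* For $k=0,1,\dots$, consider the norm compact sets
$$\Gamma_k=\gamma([k,k+1]),\qquad L_k=\bigcup_{0\le s\le k+2}[a,\gamma(s)].$$
The two norms induce the same topology on $L_k\supset\Gamma_k$. We can therefore choose $0<r_k\le\frac12\min_{\Gamma_k}d$ such that
$$x,x'\in L_k,\quad|x-x'|_0<r_k\quad\Longrightarrow\quad\|x-x'\|<\varepsilon.\tag{12}$$
Write $\operatorname{dist}_0$ for the distance in $|\cdot|_0$, and put
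$$\sigma(x)=\sup_{k\ge0}\,(k+2)\Big(1-\frac{\operatorname{dist}_0(x,\Gamma_k)}{r_k}\Big)_+,\qquad x\in D\setminus Z.$$
The $k$th term is positive only where $d(x)\le\frac32\max_{\Gamma_k}d$, and this bound tends to zero. The supremum is thus locally a finite maximum, so $\sigma$ is finite and weakly continuous. Define
$$h_1(x)=\begin{cases}d(x)\big(x-\gamma(\sigma(x))\big),&x\notin Z,\\0,&x\in Z,\end{cases}\qquad h_2(x)=x-a.$$
Both mappings are norm-to-norm and weak-to-weak continuous.

We have $\sigma(\gamma(s))\ge\lfloor s\rfloor+2>s$ for every $s$. Hence $x=\gamma(\sigma(x))$ is impossible, and $h_1$ has no zero outside $Z$. Consequently,
$$h_2\ne0\ \text{ on }O_1,\qquad h_1\neq0\ \text{ on }O_2.\tag{13}$$
We also claim that
$$0\notin[h_1(x),h_2(x)]\quad\text{for }x\in D\setminus(O_1\cup O_2).\tag{14}$$
To see this, let $x\notin Z$ and $0\in[h_1(x),h_2(x)]$. Then $x\in[a,\gamma(\sigma(x))]$. If $\sigma(x)=0$, then $x=a\in O_2$. Otherwise, let $k$ attain the supremum defining $\sigma(x)$. Then $\sigma(x)\le k+2$, so $x\in L_k$, and
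$$|x-\gamma(s)|_0<r_k\le\tfrac12d(\gamma(s))$$
for some $s\in[k,k+1]$. By (12), $x\in O_2$ again. This proves (14).

*Step 3: Removal of the solutions.* For $x\in O_j$, put
$$R(x)=\{p\in D:\ h_j(x)+\eta_j(x)(x-p)+\mu h_{3-j}(x)=0\text{ for some }\mu\ge0\}.$$
Each $x\in O_j$ has a norm neighborhood $W_x\subset O_j$ and a number $s_x\ge0$ such that
$$\gamma(s)\notin R(x')\quad\text{for }x'\in W_x,\ s\ge s_x.\tag{15}$$
If not, there are $x_n\to x$ in norm and $s_n\to\infty$ with $\gamma(s_n)\in R(x_n)$. By (13), the corresponding multipliers $\mu_n$ are bounded. Since $\eta_j(x)>0$, a subsequence of $\gamma(s_n)$ converges in norm. This contradicts $\operatorname{gap}(\gamma)>0$.

Average the numbers $s_x$ with a locally finite partition of unity subordinate to the sets $W_x$. We obtain a norm continuous function $\tau$ on $O_1\cup O_2$. At each point, $\tau$ is at least the smallest of the numbers being averaged, so (15) gives $\gamma(\tau(x))\notin R(x)$. Put $b=\gamma\circ\tau$ on $O_1\cup O_2$, and $b=a$ elsewhere. The mappings
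$$T_j(x)=h_j(x)+\eta_j(x)(x-b(x)),\qquad j=1,2,$$
are norm continuous on $D$, since $b$ is bounded and is norm continuous on the open set where $\eta_j>0$.

We have
$$0\notin[T_1(x),T_2(x)]\quad\text{for all }x\in D.\tag{16}$$
Outside $O_1\cup O_2$, this is (14). For $x\in O_j$, it follows from $T_{3-j}(x)=h_{3-j}(x)\ne0$ and $b(x)\notin R(x)$.

Fix $x\in D$. By convexity of $D$, we can write $T_j(x)=c_j(x-p_j)$ with $p_j\in D$ and
$$c_1=d(x)+\eta_1(x)>0,\qquad c_2=1+\eta_2(x)>0.$$
By (16), $x\notin[p_1,p_2]$. Let $y\in D$ be the point of $[p_1,p_2]$ nearest to $x$ in $|\cdot|_0$. The projection inequality gives
$$\langle T_j(x),y-x\rangle\le-c_j|y-x|_0^2<0,\qquad j=1,2.\tag{17}$$

*Step 4: The bifunctions.* Take $e_1,e_2$ from Lemma 4.1, and define
$$g_j(x,y)=\big\langle x+\eta_j(x)(x-b(x)),\,y-x\big\rangle,$$
$$G(x,y)=\sum_{j=1}^2g_j(x,y)e_j,\qquad H(x,y)=\sum_{j=1}^2\langle h_j(x)-x,\,y-x\rangle e_j.$$
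Properties (1) and (2) hold by construction. Since $G(x,y)+H(x,y)=\sum_j\langle T_j(x),y-x\rangle e_j$, property (4) follows from (17).

To prove property (3), let $\operatorname{diam}\{x_1,\dots,x_n\}\le\delta$, and let $z=\sum_i\lambda_ix_i$ be a convex combination. By (11), there is $j\in\{1,2\}$ such that $\eta_j(x_i)\le|z-x_i|_0$ for all $i$. We have
$$\sum_i\lambda_i\langle x_i,z-x_i\rangle=-\sum_i\lambda_i|z-x_i|_0^2\qquad\text{and}\qquad|x_i-b(x_i)|_0\le1.$$
Therefore
$$\sum_i\lambda_ig_j(x_i,z)\le\sum_i\lambda_i\big(\eta_j(x_i)-|z-x_i|_0\big)|z-x_i|_0\le0.$$
By Lemma 4.1, $\sum_i\lambda_iG(x_i,z)\notin\operatorname{int}C$.

Finally, properties (1) and (2) imply assumptions (1), (3), (4) and (5) of Theorem 2.1. Assumption (6) is vacuous when $A(x)\equiv D$. □

**Corollary 4.1** *Call $\delta>0$ sufficient for $(D,C)$ iff Theorem 2.1 holds for all $K,A,G,H$ when assumption (2) is replaced by generalized $C$-essential quasimonotonicity on $D$ at scale $\delta$. Then*
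$$\inf\{\delta:\delta\text{ is sufficient}\}=\begin{cases}0,&\text{if }\operatorname{int}C\text{ is an open half-space},\\ \kappa(D),&\text{otherwise.}\end{cases}$$
*In particular, every $\delta>0$ is sufficient iff $D$ is norm compact or $\operatorname{int}C$ is an open half-space.*

*Proof* Combine Theorems 3.1 and 4.1 with Propositions 2.1 and 3.1. □

On the Hilbert ball the counterexample can be made smooth and explicit, with $H=0$.

*Example 4.1* Let $D$ be the unit ball of $\ell^2$, $C=\mathbb R^2_+$ and $0<\delta<1$. Put $Mx=(x_k/k)_{k\geq1}$ and $v=(1/k)_{k\geq1}$. The operator $M$ is compact and positive definite, and $v$ is not in its range.

Choose $\varepsilon>0$ with $\delta<1-2\varepsilon$. Take smooth functions $\psi_1,\psi_2:[0,\infty[\,\to[0,1]$ such that

- $\psi_1=1$ near $0$, and $\psi_1=0$ on $[\varepsilon,\infty[$;
- $\psi_2=1$ on $[0,1-\varepsilon]$, and $\psi_2=0$ on $[1,\infty[$.

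Define
$$T_j(x)=Mx-\psi_j(\|x\|)v,\qquad G(x,y)=\big((T_1(x)\,|\,y-x),\ (T_2(x)\,|\,y-x)\big).$$
On every set of diameter at most $\delta$, one of the functions $\psi_j(\|x\|)$ is constant. The corresponding $T_j$ is monotone and affine there, so $G$ satisfies Definition 2.2.

Nevertheless, the problem with $H=0$ and $A(x)\equiv D$ has no solution. If $\|x\|=1$, then $G(x,0)=-(Mx\,|\,x)(1,1)\in-\operatorname{int}C$. If $\|x\|<1$, every point of $[T_1(x),T_2(x)]$ has the form $Mx-tv$. It can vanish only if $t=0$ and $x=0$, whereas $t=1$ at $x=0$. Separation now gives a direction $u$ with $(T_j(x)\,|\,u)<0$ for $j=1,2$. A short step from $x$ in this direction stays in $D$.

*Remark 4.1* We record three consequences.

(1) In Example 4.1, at every point one of the derivatives $T_1'(x)$, $T_2'(x)$ equals the positive definite operator $M$. So this natural differential test does not guarantee solvability in Hilbert space.

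(2) The bifunction in Example 4.1 can also be split as $\widehat G+\widehat H$, where
$$\widehat G_j(x,y)=\big(1+\psi_j(\|x\|)\big)(v\,|\,x-y),\qquad \widehat H_j(x,y)=(Mx+v\,|\,y-x).$$
Here $\widehat H$ is jointly weakly continuous, and $\widehat G$ still satisfies Definition 2.2. Moreover, $\widehat G(x,y)$ is in $\operatorname{int}C$, equals $0$, or is in $-\operatorname{int}C$ according to the sign of $(v\,|\,x-y)$. Hence $\widehat G$ is pseudomonotone in both usual senses:
$$\widehat G(x,y)\in C\Rightarrow\widehat G(y,x)\in-C,\qquad \widehat G(x,y)\notin-\operatorname{int}C\Rightarrow\widehat G(y,x)\notin\operatorname{int}C.$$
Neither form of pseudomonotonicity can therefore replace assumption (2) of Theorem 2.1 (compare the question in [7, Sect. 4]). Neither lowers the threshold on the Hilbert ball when added to Definition 2.2.

(3) Lemma 3.1 is sharp for every $D$. If its conclusion always held for some $0<\delta'<\kappa(D)$, the proof of Theorem 3.1 would work at every scale $\delta>\delta'$, contrary to Theorem 4.1.

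## 5 Conclusions

For weakly compact convex sets in separable Banach spaces, we have determined the critical scale of the monotonicity hypothesis in the theorem of Kassay, Miholca and Vinh. The scale is zero when the interior of the ordering cone is a half-space. For every other admissible cone it equals $\kappa(D)$, independently of the number of criteria. Multivalued bifunctions and Browder–Fan constraints do not increase it, since the lower bound uses neither.

We have not decided what happens at the endpoint $\delta=\kappa(D)>0$. Nonseparable spaces also remain to be treated. Finally, Example 4.1 shows that the threshold of the Hilbert ball is unchanged when $H=0$ and the constraint is constant. We do not know whether this holds for every $D$.
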